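# Learning Probabilistic Automata with Variable Memory Length: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ron, Singer and Tishby that their algorithm, Learn-PSA, efficiently learns Probabilistic Suffix Automata in KL-divergence. The algorithm, its parameters and the bound on the size of its output are unchanged, and the sample may be many independent strings or one long string. The probabilistic part of the proof is Chebyshev's inequality summed over all substrings. The deterministic part iterates the algorithm's own test along a branch of its tree.

## 1. Introduction

In text and in biological sequences, the amount of history needed to predict the next symbol varies from place to place. A Markov chain of order $L$ ignores this, and pays with a number of states exponential in $L$. A *Probabilistic Suffix Automaton* (PSA) keeps only as long a suffix of the history as it needs, and can be far smaller.

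Ron, Singer and Tishby [14] proved that this saving carries over to learning. Suppose the target PSA has at most $n$ states and memory at most $L$, over an alphabet $\Sigma$. With probability at least $1-\delta$, their algorithm returns a prediction suffix tree whose KL-divergence per symbol from the target is at most $\epsilon$, and which is at most $|\Sigma|L$ times larger than the target. Its running time is polynomial in $L$, $n$, $|\Sigma|$, $1/\epsilon$ and $1/\delta$. For a single sample string, the inverse of a spectral gap enters the polynomial as well.

We reprove this theorem in full, using three observations.

First, the variance of the empirical frequency of a string is bounded in proportion to the probability of that string, and the probabilities of the strings of each length add up to one. Chebyshev's inequality can therefore be summed over all strings, although there are exponentially many. This replaces the separate treatments in [14] of states, of their suffixes and of their extensions. It also removes the use of Hoeffding's inequality, the argument about the random number of occurrences of a string, and the appeal to a Markov chain convergence theorem.

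Second, once the empirical predictions are rounded up to the smoothing level, a failed test says that a node's prediction exceeds its parent's by at most a fixed factor. This inequality can be iterated as it stands. It replaces a proof by contradiction, with several cases, that passes from empirical to true probabilities and back.

Third, target and hypothesis are most easily compared at the longest suffix of the history that is frequent in the sample. This handles short and long histories alike, so the emulation of the target by a tree ([14], Theorem 1) is not needed.

### 1.1. Related Work

The closest work is [14], which contains the only earlier proof of the theorem that we know. We keep its plan: show that the sample is typical, and then argue deterministically. Three further ideas come from there: multiplying ratios along a branch, showing that a node is added only when the true predictions differ, and splitting the divergence into a likely and an unlikely part.

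Later analyses concern other estimators and other guarantees. Bühlmann and Wyner [3] and Garivier and Leonardi [8] study the recovery of the tree by Rissanen's algorithm Context [13] and related methods. Galves and Leonardi [7] analyze an additive test between a string and its parent. They assume that transition probabilities are bounded away from zero, and their rate depends on the least likely string. Belloni and Oliveira [1] use self-normalized martingale inequalities to show that a different pruning rule stays inside the true tree and satisfies an oracle inequality. Skórski [15] determines the cost of estimating every transition of a binary source of bounded bias, which is exponential in the memory.

Our probabilistic tools are standard. Summing variances to get a uniform estimate, independent of the size of the domain, is folklore for independent samples (see Canonne [4]). Kontorovich and Weiss [9] use it for Markov and hidden Markov chains, and Chazottes, Gallo and Takahashi [5] give uniform estimates for block frequencies. Centered transition counts are classical [2]. The contraction estimate for the multiplicative reversiblization is that of Fill [6], following Mihail [11]. Paulin [12] proves general variance bounds of the kind we need. Our contribution is to arrange these tools into a short analysis of Learn-PSA. The proof of the theorem relies on none of the cited results.

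### 1.2. Overview of the Paper

Sections 2, 3 and 4 recall the automata, the learning model and the algorithm of [14]. Section 5 proves the theorem, apart from the sampling lemma, which is proved in Appendix A. Section 6 records two by-products.

## 2. Preliminaries

### 2.1. Basic Definitions and Notations

We write $\mathsf e$ for the empty string and $\Sigma^{\le L}$ for the set of strings of length at most $L$, where $L\ge1$. The suffixes of $s$ include $\mathsf e$ and $s$, and those other than $s$ are *proper*. Deleting the first symbol of $s\neq\mathsf e$ gives $\mathit{suffix}(s)$. The base of $\log$ may be $2$ or $e$. In both cases $\log(1+x)\le 2x$ for $x\ge0$.

### 2.2. Probabilistic Suffix Automata

An $L$-PSA $M=(Q,\Sigma,\tau,\gamma,\pi)$ has a set of states $Q\subseteq\Sigma^{\le L}$, none of which is a proper suffix of another. In state $q$ it emits $\sigma$ with probability $\gamma(q,\sigma)$ and moves to the state $\tau(q,\sigma)$, which is a suffix of $q\sigma$. The resulting Markov chain on $Q$ is irreducible and aperiodic, and it starts from its stationary distribution $\pi$.

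Let $X_0,X_1,\dots$ be the states visited and $r_1,r_2,\dots$ the symbols emitted, so that $X_i=\tau(X_{i-1},r_i)$. Let $P(s)$ be the probability that the output begins with $s$. By stationarity, this is also the probability of finding $s$ at any other fixed position. When $P(s)>0$ we put $P(\sigma|s)=P(s\sigma)/P(s)$.

We use three facts about $M$.

* **(F1)** Of the two strings $X_i$ and $r_1\dots r_i$, one is a suffix of the other.
* **(F2)** If a state $q$ is a suffix of $s$ and $P(s)>0$, then $P(\cdot|s)=\gamma(q,\cdot)$.
* **(F3)** $P(q)=\pi(q)$ for every state $q$.

Indeed, by induction $X_i$ is a suffix of $X_0r_1\dots r_i$, which gives (F1). This string ends in only one state. So if $r_1\dots r_i$ ends in the state $q$, then $X_i=q$, which gives (F2). For $i=|q|$, the last remark and (F1) show that $r_1\dots r_i=q$ exactly when $X_i=q$, which gives (F3).

### 2.3. Prediction Suffix Trees

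A *suffix tree* is a finite nonempty set of strings closed under taking suffixes. Its root is $\mathsf e$, and the parent of $s$ is $\mathit{suffix}(s)$. In a *prediction suffix tree* (PST) $T$, each internal node has $|\Sigma|$ children and each node $s$ carries a distribution $\gamma_s$ on $\Sigma$. Having generated $h$, the tree draws its next symbol from $\gamma_s$, where $s$ is the longest suffix of $h$ in $T$. We write $P_T$ for the resulting probabilities of strings.

## 3. The Learning Model

**Definition.** A PST $T$ is **$\epsilon$-good** with respect to $M$ if, for all $N\ge1$,

$$\frac1N\sum_{r\in\Sigma^N}P(r)\log\frac{P(r)}{P_T(r)}\le\epsilon .$$

The learner knows $L$, a bound $n\ge|Q|$, and $\epsilon,\delta\in(0,1)$. Its sample is generated by $M$. It is either $m'$ independent strings of a common length $\ell\ge L+1$, or one string of length $m$. As in [14], $\ell$ is polynomially bounded, since longer strings can be truncated.

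The length required of a single string depends on how fast $M$ mixes. Let $R$ be the transition matrix of the chain $(X_i)$, and let $\tilde R(q,q')=\pi(q')R(q',q)/\pi(q)$ be its time reversal. The matrix $U_M=R\tilde R$ is called the *multiplicative reversiblization*. We write $\lambda=\lambda_2(U_M)$ for its second largest eigenvalue, counted with multiplicity, and put $\lambda=0$ if $|Q|=1$. Bounds in terms of $1/(1-\lambda)$ are void when $\lambda=1$. Section 6.1 covers that case.

## 4. The Learning Algorithm

A *window* is a block of $L+1$ consecutive symbols of a sample string. We write it as $xy$, with $x\in\Sigma^L$ and $y\in\Sigma$. For a function $F$ on $\Sigma^{L+1}$, let $\tilde EF$ be its average over all windows of the sample. For $s\in\Sigma^{\le L}$, let $\chi_s$ be the indicator that $x$ ends in $s$, and let $\chi_{s,\sigma}$ be the indicator that $x$ ends in $s$ and $y=\sigma$. The empirical probabilities of [14] are

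$$\tilde P(s)=\tilde E\chi_s,\qquad \tilde P(\sigma|s)=\tilde E\chi_{s,\sigma}\,/\,\tilde E\chi_s ,$$

and the parameters chosen there are

$$\epsilon_2=\frac{\epsilon}{48L},\qquad \gamma_{min}=\frac{\epsilon_2}{|\Sigma|},\qquad \epsilon_0=\frac{\epsilon}{2nL\log(1/\gamma_{min})},\qquad \epsilon_1=\frac{\epsilon_2\gamma_{min}}{8n\epsilon_0}.$$

We abbreviate

$$\theta=(1-\epsilon_1)\epsilon_0,\qquad \alpha=1+3\epsilon_2 .$$

Since $\epsilon_1=\gamma_{min}\log(1/\gamma_{min})/192<1/2$, we have $\epsilon_0/2\le\theta\le\epsilon_0<1$. Since $\epsilon_2\le1/3$, we have

$$\frac{1+\epsilon_2}{1-\epsilon_2}\le\alpha. \tag{1}$$

Call $s$ **frequent** if $|s|\le L$ and $\tilde P(s)\ge\theta$. The empty string is frequent, and so is each suffix of a frequent string. A frequent string $s\ne\mathsf e$ **passes the test** if, for some $\sigma$,

$$\tilde P(\sigma|s)\ge(1+\epsilon_2)\gamma_{min}\quad\text{and}\quad \tilde P(\sigma|s)>\alpha\,\tilde P(\sigma|\mathit{suffix}(s)). \tag{2}$$

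> **Algorithm Learn-PSA** [14]
>
> 1. Begin with $\bar T=\{\mathsf e\}$ and with a list $\bar S$ of the frequent strings of length one.
> 2. Until $\bar S$ is empty, take a string $s$ out of it. If $s$ passes the test, insert all suffixes of $s$ into $\bar T$. In either case, put into $\bar S$ every frequent string $\sigma's$ with $\sigma'\in\Sigma$.
> 3. Form $\hat T$ from $\bar T$ by giving each internal node all its $|\Sigma|$ children.
> 4. Give each node $s$ of $\hat T$ the distribution $\hat\gamma_s(\sigma)=(1-|\Sigma|\gamma_{min})\tilde P(\sigma|s')+\gamma_{min}$, with $s'$ the longest suffix of $s$ in $\bar T$.

Every nonempty frequent string is thus tested exactly once, and all nodes of $\bar T$ are frequent. After a history $h$, the hypothesis $\hat T$ predicts according to $\hat\gamma_{s'}$, where $s'$ is the longest suffix of $h$ in $\bar T$.

## 5. Analysis of the Learning Algorithm

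**THEOREM 1** ([14], Theorem 2) *Let $M$ be an $L$-PSA with $|Q|\le n$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the output $\hat T$ of Learn-PSA has both of the following properties:*

1. *It is $\epsilon$-good with respect to $M$.*
2. *It has at most $|\Sigma|\cdot L\cdot|Q|$ nodes.*

*With independent sample strings, the sample size and running time are polynomial in $L$, $n$, $|\Sigma|$, $1/\epsilon$ and $1/\delta$. With a single sample string, they are polynomial in these quantities and $1/(1-\lambda_2(U_M))$.*

We first say what we need from the sample. Put

$$\eta=\epsilon_2\gamma_{min}\theta,\qquad m_0=\frac{2(L+1)}{\delta\eta^2}.$$

**Definition.** A sample is **typical** if:

1. $|\tilde P(s)-P(s)|\le\eta$ for all $s\in\Sigma^{\le L}$;
2. $|\tilde P(\sigma|s)-P(\sigma|s)|\le\epsilon_2\gamma_{min}$ for all frequent $s$ and all $\sigma$.

As $\eta<\theta$, the first condition gives $P(s)>0$ for frequent $s$, so the second is meaningful.

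**LEMMA 1** *The sample is typical with probability at least $1-\delta$ if it consists of*

1. *$m'\ge m_0$ independent strings, or*
2. *one string of length $m\ge L+2\left(L+1+\frac{2}{1-\lambda}\right)m_0$.*

Appendix A contains the proof. The next lemma draws one conclusion from the tests that fail and one from the tests that succeed.

**LEMMA 2** *Suppose the sample is typical.*

1. *If $s$ is frequent and $s'$ is its longest suffix in $\bar T$, then $P(\sigma|s)\le\alpha^{L+1}\hat\gamma_{s'}(\sigma)$ for all $\sigma$.*
2. *$|\hat T|\le|\Sigma|\cdot L\cdot|Q|$.*

**Proof:** *1st Claim.* Fix $\sigma$, and for frequent $u$ let $\phi(u)=\max\{\tilde P(\sigma|u),\gamma_{min}\}$. A suffix $u$ of $s$ that is longer than $s'$ is frequent and is not in $\bar T$, so it failed the test. Whichever inequality of (2) is violated,

$$\phi(u)\le\alpha\,\phi(\mathit{suffix}(u)).$$

There are at most $L$ such suffixes, so $\phi(s)\le\alpha^L\phi(s')$. Typicality gives $P(\sigma|s)\le(1+\epsilon_2)\phi(s)$. Step 4 gives $\hat\gamma_{s'}(\sigma)\ge(1-\epsilon_2)\phi(s')$, because $|\Sigma|\gamma_{min}=\epsilon_2$. The claim now follows from (1).

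*2nd Claim.* Let $s$ pass the test with the symbol $\sigma$, and put $p=\tilde P(\sigma|s)/(1+\epsilon_2)$. By (2) and (1), we have $\gamma_{min}\le p$ and $\tilde P(\sigma|\mathit{suffix}(s))<(1-\epsilon_2)p$. By typicality, each of the two empirical predictions is within $\epsilon_2p$ of the true one. Hence

$$P(\sigma|\mathit{suffix}(s))<p\le P(\sigma|s). \tag{3}$$

If $|Q|=1$, the symbols are independent and (3) is impossible. Then no string passes, and $|\hat T|=1$.

Let $|Q|\ge2$. By (3) and (F2), no state is a proper suffix of $s$. Since $P(s)>0$, (F1) shows that $s$ is a suffix of a state. The internal nodes of $\bar T$, which are also those of $\hat T$, are therefore proper suffixes of states. There are at most $1+(L-1)|Q|$ such strings, so

$$|\hat T|\le1+|\Sigma|\bigl(1+(L-1)|Q|\bigr)\le|\Sigma|\cdot L\cdot|Q|. \qquad\blacksquare$$

**Proof of Theorem 1:** Take a sample of the size given in Lemma 1. With probability at least $1-\delta$ it is typical. Fix such a sample. The second property is then the second claim of Lemma 2.

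For the first property, consider a fresh run of $M$, and write $h_i=r_1\dots r_i$. Let $s_i$ be the longest frequent suffix of $h_i$, and let $s_i'$ be the longest suffix of $h_i$ in $\bar T$. The nodes of $\bar T$ are frequent, so $s'_i$ is also the longest suffix of $s_i$ in $\bar T$. Factoring both distributions symbol by symbol gives

$$\sum_{r\in\Sigma^N}P(r)\log\frac{P(r)}{P_{\hat T}(r)}=\sum_{i=0}^{N-1}E\left[\log\frac{P(r_{i+1}|h_i)}{\hat\gamma_{s_i'}(r_{i+1})}\right]. \tag{4}$$

Suppose the state $X_i$ is frequent. By (F1), there are two possibilities. If $h_i$ is a suffix of $X_i$, then $h_i$ is frequent and $s_i=h_i$. If $X_i$ is a suffix of $h_i$, then it is also a suffix of $s_i$, and (F2) applies to both strings. Either way $P(\cdot|h_i)=P(\cdot|s_i)$, so by Lemma 2 the ratio on the right of (4) is at most $\alpha^{L+1}$.

If $X_i$ is not frequent, the ratio is still at most $1/\gamma_{min}$. By (F3) and typicality, each state $q$ that is not frequent has $\pi(q)\le\theta+\eta\le\frac32\epsilon_0$. This case therefore has probability at most $\frac32n\epsilon_0$.

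Consequently, each of the $N$ terms on the right of (4) is at most

$$(L+1)\log\alpha+\tfrac32\,n\epsilon_0\log\frac1{\gamma_{min}}\;\le\;12L\epsilon_2+\frac{3\epsilon}{4L}\;\le\;\epsilon ,$$

and $\hat T$ is $\epsilon$-good.

Finally, in any sample the values $\tilde P(s)$ for strings of a given length add up to one. Hence at most $L/\theta$ strings are tested. Each of them calls for $O(|\Sigma|)$ counts, and each count takes one pass over the sample. Steps 3 and 4 add at most $|\Sigma|$ nodes per node of $\bar T$ and reuse these counts. The running time is thus polynomial in $L$, $|\Sigma|$, $1/\theta$ and the sample size. Both $1/\theta$ and

$$m_0=O\!\left(\frac{n^2L^7|\Sigma|^2\log^2(48L|\Sigma|/\epsilon)}{\delta\,\epsilon^6}\right)$$

are polynomially bounded, which completes the proof. $\blacksquare$

The theorem specifies no particular polynomial. Ours differs from those that can be extracted from the proof in [14], and we do not claim that it is smaller.

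## 6. Extensions

The following remarks use the notation of Appendix A. Neither is needed for Theorem 1.

### 6.1. Targets Without a Spectral Gap

Suppose $Q=\Sigma^L$, with $L\ge2$ and $|\Sigma|\ge2$. A step of $U_M$ then changes only the oldest symbol of the state, so $\lambda=1$ (compare [15]). For such targets the single-string part of Theorem 1 is void.

As in [12], the remedy is to use powers of $R$. Let $\rho_j$ be the operator norm of $\tilde R^j$ on the functions of mean zero in $L^2(\pi)$, and let $\kappa=\sum_{j\ge0}\rho_j$. This sum is finite for every PSA, because the powers of an irreducible aperiodic stochastic matrix converge geometrically. Inequality (A.3) holds with $\rho_j$ in place of $\lambda^{j/2}$. Lemma 1 and Theorem 1 therefore hold with $\kappa$ in place of $2/(1-\lambda)$. For example, a fair coin presented with $Q=\{0,1\}^L$ has $\kappa\le L$.

### 6.2. Dependence on the Confidence

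For independent strings, the proof in [14] gives a sample size logarithmic in $1/\delta$, which is more than the theorem states. We can recover this from McDiarmid's inequality [10]. It says that if $G$ is a function of $m'$ independent variables, and changing any one of them changes $G$ by at most $b$, then $\Pr[G\ge EG+a]\le\exp(-2a^2/(m'b^2))$ for all $a>0$.

Let $G$ be the Euclidean norm of the vector $(\tilde EF)_{F\in\mathcal F}$. By Appendix A, $EG\le\sqrt{2(L+1)/m'}$, and the sample is typical when $G\le\eta$. Now compare the vectors $(F(w))_{F\in\mathcal F}$ of two windows. For each length of $s$, the coordinates $A_s$ contribute at most $2$ to the squared distance. The coordinates $B_{s,\sigma}$ have squared norm at most $2$ in each vector, so they contribute at most $8$. We may thus take $b=\sqrt{10(L+1)}/m'$. With $a=\eta/2$, it follows that

$$m'\ge20(L+1)\,\eta^{-2}\max\{1,\ln(1/\delta)\}$$

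strings suffice.

## Appendix A. Proof of Lemma 1

**Lemma 1** *The sample is typical with probability at least $1-\delta$ if it consists of*

1. *$m'\ge m_0$ independent strings, or*
2. *one string of length $m\ge L+2\left(L+1+\frac{2}{1-\lambda}\right)m_0$.*

**Proof:** By stationarity, every window has the distribution $P$ on $\Sigma^{L+1}$. Let $F$ have mean zero and variance $v(F)$ under this distribution. We show below that, for both kinds of sample,

$$E\bigl[(\tilde EF)^2\bigr]\le v(F)/m_0. \tag{A.1}$$

We first deduce the lemma from (A.1). Strings with $P(s)=0$ do not occur in the sample and can be ignored. Let $\mathcal F$ be the family of functions

$$A_s=\chi_s-P(s),\qquad B_{s,\sigma}=\chi_{s,\sigma}-P(\sigma|s)\chi_s,$$

indexed by the remaining $s\in\Sigma^{\le L}$ and by $\sigma\in\Sigma$. They all have mean zero, and

$$v(A_s)=P(s)\bigl(1-P(s)\bigr)\le P(s),\qquad v(B_{s,\sigma})=P(s\sigma)\bigl(1-P(\sigma|s)\bigr)\le P(s\sigma).$$

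For each of the $L+1$ lengths of $s$, these variances add up to at most $2$. By (A.1) and Chebyshev's inequality,

$$\Pr\bigl[\,|\tilde EF|>\eta\text{ for some }F\in\mathcal F\,\bigr]\le\sum_{F\in\mathcal F}\frac{v(F)}{m_0\eta^2}\le\frac{2(L+1)}{m_0\eta^2}=\delta .$$

Outside this event the sample is typical. Indeed, $\tilde P(s)-P(s)=\tilde EA_s$, and for frequent $s$,

$$|\tilde P(\sigma|s)-P(\sigma|s)|=\frac{|\tilde EB_{s,\sigma}|}{\tilde P(s)}\le\frac\eta\theta=\epsilon_2\gamma_{min}.$$

It remains to prove (A.1). Write $v=v(F)$.

**Several sample strings.** The average of $F$ over the windows of one string has mean zero and, by convexity, second moment at most $v$. Since $\tilde EF$ is the mean of $m'$ independent such averages, its second moment is at most $v/m'\le v/m_0$.

**A single sample string.** Give the real functions on $Q$ the inner product $\langle f,g\rangle=\sum_q\pi(q)f(q)g(q)$. Then $\tilde R$ is the adjoint of $R$. So $U_M$ is self-adjoint and positive semidefinite, and being stochastic it has the constant function as a top eigenvector. If $f$ has mean zero, then so does $\tilde Rf$, and

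$$\|\tilde Rf\|^2=\langle f,U_Mf\rangle\le\lambda\|f\|^2. \tag{A.2}$$

Let $W_d=r_{d+1}\dots r_{d+L+1}$ and $c_d=E[F(W_0)F(W_d)]$. For $0\le d\le L$, the Cauchy–Schwarz inequality gives $|c_d|\le v$. For larger $d$, define

$$f(q)=E[F(W_0)\mid X_{L+1}=q],\qquad g(q)=E[F(W_0)\mid X_0=q].$$

As conditional expectations of $F(W_0)$, both have mean zero and squared norm at most $v$. The window $W_0$ is complete when the chain reaches $X_{L+1}$, and $W_{L+1+j}$ is generated starting from the state reached $j$ steps later. By the Markov property and (A.2), for all $j\ge0$,

$$|c_{L+1+j}|=|\langle f,R^jg\rangle|=|\langle\tilde R^jf,g\rangle|\le\lambda^{j/2}v. \tag{A.3}$$

The sample has $m-L$ windows, and $\sum_{j\ge0}\lambda^{j/2}\le2/(1-\lambda)$. Expanding the square and using stationarity,

$$E\bigl[(\tilde EF)^2\bigr]\le\frac2{m-L}\sum_{d\ge0}|c_d|\le\frac{2v}{m-L}\left(L+1+\frac2{1-\lambda}\right)\le\frac v{m_0}. \qquad\blacksquare$$
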